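# A sharp regularity threshold for invariant states of linear quantum stochastic systems under Weyl perturbations of the coupling operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies whether a stable open quantum harmonic oscillator retains an invariant state under bounded perturbations in Weyl quantization form. Vladimirov, Petersen and James computed a formal first-order correction of this state for absolutely integrable strength functions of the perturbations. We construct a stable two-mode oscillator and such a variation of one coupling operator, Hölder continuous with every exponent below one, for which the dynamics preserve the trace but have no invariant density operator at any nonzero value of the perturbation parameter. Conversely, suppose the strength functions are integrable and that of the coupling has a finite first moment. Then every stable oscillator retains invariant states for small values of the parameter, and the formal correction is the derivative of their quasi-characteristic functions in the sense of distributions. Among integrability conditions with a nondecreasing radial weight, the first moment is the exact threshold for these conclusions to hold for all stable oscillators.

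**Keywords:** Quantum stochastic system, invariant quantum state, open quantum harmonic oscillator, Weyl quantization, linear response, zero dynamics.

**MSC codes.** Primary: 81S22, 81S25, 81S30; secondary: 81Q15, 47D07, 93D09.

## 1. Introduction

Dissipative state preparation lets a quantum system interact with external fields until it settles in a required state. For continuous variables, the basic model is the open quantum harmonic oscillator (OQHO), governed by a linear Hudson-Parthasarathy equation [1]. If its dynamics matrix is Hurwitz, in which case we call it *stable*, the oscillator has a unique invariant state, and this state is Gaussian. Since no implementation is exactly linear, it matters which nonlinearities this mechanism tolerates.

Vladimirov, Petersen and James [2], building on [3], modelled nonlinearities as integrals of Weyl operators, multiplied by a parameter $\epsilon$. These integrals have absolutely integrable strength functions, $\Psi$ for the Hamiltonian and $\Upsilon$ for the coupling operators. They differentiated the quasi-characteristic function (QCF) at $\epsilon=0$ and then let time tend to infinity. The result is finite for all such $\Psi,\Upsilon$, and it damps their high frequencies by a Gaussian factor. This suggests that roughness of the perturbation is harmless. However, reading the result as the derivative of an invariant state presupposes that the perturbed system has one.

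The rigorous results known to us concern other perturbations. Sichani, Vladimirov and Petersen [4] gave conditions for mean square stability under Weyl variations of the Hamiltonian, with linear coupling. Stationary states of quantum Fokker-Planck equations with perturbed potentials were constructed in [5, 6]. Perturbation bounds for generators built from polynomials in the system variables appear in [7, 8], the latter treating weak Kerr perturbations of Gaussian fixed points. Classical degenerate diffusions without invariant measures, with unbounded nonlinear drifts, are studied in [9, 10].

Here we determine how far the theory of [2] extends on the scale of weighted integrability conditions.

- An explicit stable two-mode OQHO has no invariant state when a real function $g(q)$ from the Sobolev space $H^1(\mathbb R)$ is added to its first coupling operator, provided only that $q+g(q)$ is not monotone (Theorem 2).
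- If $\int(|\Psi|+(1+|w|)|\Upsilon|)\,dw<\infty$, every stable OQHO has invariant states for small $\epsilon$, and the correction of [2] is the distributional derivative of their QCFs (Theorem 1).
- No nondecreasing weight $\omega\geqslant1$ with $\liminf_{r\to\infty}\omega(r)/r=0$ can replace $1+|w|$ for all stable OQHOs. This remains so even if only one invariant state, at one $\epsilon\ne0$, is required (Theorem 3).
- For the two-mode OQHO and variations depending on $q$, the least norm of a coupling variation which destroys all invariant states is of order $\theta^{3/4}$ as $\theta\to0$, where $\theta$ is the parameter of the Gaussian-weighted norm of [2] (Theorem 4).

In the counterexample, an unstable variable is stabilized by feedback through a particle. A small ripple in the coupling pins the particle, and the growth of the unstable variable then deepens the trap. What takes over is known in control theory as the zero dynamics [11].

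Several tools are borrowed. Our use of minimal semigroups, tightness and supports of invariant states follows [12–14]. The conjugation by fast phases in Lemma 5 comes from small-time control theory [15]; for irreducibility in the Gaussian case, see [16]. The time-dependent test operator in Theorem 2 is a propagation observable in the sense of scattering theory [17].

Section 2 defines the perturbed dynamics. Section 3 bounds the phase-space tails of its states, and Section 4 applies these bounds to invariant states. Section 5 constructs the counterexample. Section 6 derives the sharp thresholds, and Section 7 makes concluding remarks.

## 2. Weyl variations and the perturbed semigroup

Let $X$ be a vector of $n$ system variables with $[X,X^{\rm T}]=2i\Theta$, where $\Theta$ is nonsingular. After a linear change of variables, $X$ consists of the positions and momenta on $\mathcal H=L^2(\mathbb R^{n/2})$. We write $\mathcal S\subset\mathcal H$ for the Schwartz space and $\mathcal W_u=e^{iu^{\rm T}X}$ for the Weyl operators. A *state* is a density operator $\rho$, and its QCF is $u\mapsto\operatorname{Tr}(\rho\mathcal W_u)$.

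As in [2], the Hamiltonian and the vector of an even number $m$ of coupling operators are
$$
h_0=\tfrac12X^{\rm T}RX+\epsilon\int_{\mathbb R^d}\Psi(w)\mathcal W_{S^{\rm T}w}\,dw,\qquad
h=MX+\epsilon\int_{\mathbb R^d}\Upsilon(w)\mathcal W_{S^{\rm T}w}\,dw. \tag{1}
$$
Here $R=R^{\rm T}$, $M$ and $S$ are real matrices, $S$ has rank $d$, and $\Psi(-w)=\overline{\Psi(w)}$, $\Upsilon(-w)=\overline{\Upsilon(w)}$. Throughout, the pair $(\Psi,\Upsilon)$ is *admissible*, meaning that
$$
\int_{\mathbb R^d}\big(|\Psi(w)|+(1+|M\Theta S^{\rm T}w|)\,|\Upsilon(w)|\big)\,dw<\infty. \tag{2}
$$
In the counterexample $M\Theta S^{\rm T}=0$, so that (2) is exactly the assumption of [2].

Let $K_0$ be the first integral in (1). For $1\leqslant k\leqslant m/2$, put $L_k=h_k+ih_{k+m/2}=\ell_k+\epsilon K_k$, with $\ell_k$ linear in $X$ and $K_k$ bounded. For vacuum input fields, the generator is the sesquilinear form on $\mathcal S$ given by
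$$
\mathcal L(\xi)=G^\dagger\xi+\xi G+\sum_kL_k^\dagger\xi L_k,\qquad G=-ih_0-\tfrac12\sum_kL_k^\dagger L_k .
$$
Thus $\mathcal L=\mathcal L_0+\epsilon\mathcal L_1+\epsilon^2\mathcal L_2$, where
$$
\begin{aligned}
\mathcal L_1(\xi)&=i[K_0,\xi]+\tfrac12\sum_{k\geqslant1}\big([K_k^\dagger,\xi]\ell_k+\ell_k^\dagger[\xi,K_k]+[\ell_k^\dagger,\xi]K_k+K_k^\dagger[\xi,\ell_k]\big),\\
\mathcal L_2(\xi)&=\tfrac12\sum_{k\geqslant1}\big([K_k^\dagger,\xi]K_k+K_k^\dagger[\xi,K_k]\big).
\end{aligned}\tag{3}
$$

The nominal OQHO has the matrices $A=2\Theta(R+M^{\rm T}JM)$ and $B=2\Theta M^{\rm T}$, where $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]\otimes I_{m/2}$. Its generator satisfies
$$
\mathcal L_0(\mathcal W_u)=u^{\rm T}A\,\partial_u\mathcal W_u-\tfrac12u^{\rm T}BB^{\rm T}u\,\mathcal W_u. \tag{4}
$$
Let $\Sigma(t)=\int_0^te^{sA}BB^{\rm T}e^{sA^{\rm T}}ds$. For Hurwitz $A$, the nominal invariant state $\rho_*$ has the QCF $\Phi_*(u)=e^{-u^{\rm T}\Sigma(\infty)u/2}$. The correction computed in [2, Theorem 2] is
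$$
\widetilde\Phi_*(u)=\int_0^\infty e^{-u^{\rm T}\Sigma(t)u/2}\operatorname{Tr}\big(\rho_*\mathcal L_1(\mathcal W_{e^{tA^{\rm T}}u})\big)\,dt. \tag{5}
$$
The integral converges locally uniformly in $u$, since $\operatorname{Tr}(\rho_*\mathcal L_1(\mathcal W_u))=O(|u|)$ by the explicit formula in [2].

We will use the following perturbation theorem [18, Section 3.3].

**(P)** *If $G_0$ generates a contraction semigroup on a Hilbert space, $G$ is dissipative on $D(G_0)$, and $G-G_0$ has $G_0$-bound less than one, then $G$ generates a contraction semigroup.*

The closure $G_0$ of the nominal quadratic operator on $\mathcal S$ generates a contraction semigroup [19]. For a constant $c$,
$$
\sum_j\|(MX)_j\psi\|^2=-2\operatorname{Re}\langle\psi,G_0\psi\rangle+c\|\psi\|^2 .
$$
Hence the entries of $MX$ have $G_0$-bound zero. Their commutators with $K_1,\dots,K_{m/2}$ are bounded by (2), so $G-G_0$ also has $G_0$-bound zero. By (P), $G$ generates a contraction semigroup, with domain $D(G_0)$ and core $\mathcal S$.

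The perturbed dynamics are given by the *minimal semigroup* $\mathcal T_t$ of normal completely positive maps associated with $G$ and the $L_k$. By [12], its resolvent is the strongly convergent series
$$
\mathcal R_\lambda(\xi):=\int_0^\infty e^{-\lambda t}\mathcal T_t(\xi)\,dt=\sum_{j\geqslant0}\mathcal Q_\lambda^j\mathcal P_\lambda(\xi),\qquad\lambda>0, \tag{6}
$$
where, as forms on $D(G)$,
$$
\mathcal P_\lambda(\xi)=\int_0^\infty e^{-\lambda t}(e^{tG})^\dagger\xi e^{tG}dt,\qquad
\mathcal Q_\lambda(\xi)=\sum_k\int_0^\infty e^{-\lambda t}(L_ke^{tG})^\dagger\xi L_ke^{tG}dt .
$$
The semigroup is *conservative* if $\mathcal T_t(I)=I$. A state is *invariant* if it is fixed by the predual maps $\mathcal T_{*t}$. The *Abel means* of a state $\sigma$ are $\sigma_\lambda=\lambda\int_0^\infty e^{-\lambda t}\mathcal T_{*t}(\sigma)dt$.

**Lemma 1.** (a) Suppose $\xi$ and the form $\mathcal L(\xi)$ are bounded. Suppose also that the semigroup is conservative or that the form $\sum_kL_k^\dagger\xi L_k$ is bounded. Then
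$$
\mathcal R_\lambda(\lambda\xi-\mathcal L(\xi))=\xi,\qquad \mathcal T_t(\xi)=\xi+\int_0^t\mathcal T_s(\mathcal L(\xi))\,ds. \tag{7}
$$
(b) Suppose the semigroup is conservative. Then every limit point of $\sigma_\lambda$ as $\lambda\to0$, in the weak-* topology defined by the compact operators, is zero or a positive multiple of an invariant state. □

*Proof.* (a) Integrating the derivative of $e^{-\lambda t}(e^{tG})^\dagger\xi e^{tG}$ gives $\mathcal P_\lambda(\lambda\xi-\mathcal L(\xi))=\xi-\mathcal Q_\lambda(\xi)$. The series (6) therefore telescopes:
$$
\mathcal R_\lambda(\lambda\xi-\mathcal L(\xi))=\xi-\lim_j\mathcal Q_\lambda^j(\xi).
$$
In the conservative case the limit vanishes for $\xi=I$, and hence for all $\xi$ by positivity. In the other case, $\mathcal Q_\lambda^{j+1}(\xi)=\mathcal Q_\lambda^j\mathcal P_\lambda(\sum_kL_k^\dagger\xi L_k)$ is the general term of a convergent series. This proves the first identity, and Laplace inversion gives the second.

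(b) We have $\|\mathcal T_{*t}(\sigma_\lambda)-\sigma_\lambda\|_1\to0$. Let $\tau$ be a limit point, and let $\xi\geqslant0$ be compact. Lower semicontinuity gives $\operatorname{Tr}(\tau\mathcal T_t(\xi))\leqslant\operatorname{Tr}(\tau\xi)$. Thus $\mathcal T_{*t}(\tau)\leqslant\tau$, and equality follows because the traces agree. ∎

## 3. Phase-space bounds for the perturbed states

In this section and the next, $A$ is Hurwitz and
$$
\varkappa:=\int_{\mathbb R^d}\big(|\Psi(w)|+(1+|w|)|\Upsilon(w)|\big)\,dw<\infty. \tag{8}
$$
Rescaling $\epsilon$, we assume $\varkappa\leqslant1$ in the proofs and in Lemmas 2 and 3. Constants $c,C>0$ do not depend on $\Psi,\Upsilon,\epsilon$.

Choose $\Gamma\succ0$ and $a>0$ with $A^{\rm T}\Gamma+\Gamma A\preccurlyeq-2a\Gamma$. On phase space we use the norm $|x|=\sqrt{x^{\rm T}\Gamma x}$ and write $\langle x\rangle=1+|x|$.

Let $D_v$ be the Weyl operator with $D_v^\dagger XD_v=X+v$, and let $e_x=D_xe_0$ be the coherent vectors, with $e_0$ the vacuum. For a bounded function $f$ and a trace class operator $\tau$, set
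$$
\operatorname{Op}f=(2\pi)^{-n/2}\int f(x)\,|e_x\rangle\langle e_x|\,dx,\qquad \tau(x,x')=(2\pi)^{-n/2}\langle e_x,\tau e_{x'}\rangle .
$$
The map $\operatorname{Op}$ is the anti-Wick quantization [20]. It is positive, and $\operatorname{Op}e^{iu^{\rm T}x}=e^{-u^{\rm T}u/4}\mathcal W_u$. A state $\rho$ has the Husimi probability density $Q(x)=\rho(x,x)$, and
$$
|\rho(x,x')|\leqslant\sqrt{Q(x)Q(x')}. \tag{9}
$$
For a Schwartz function $f$, with $\Delta_vf=f(\cdot+v)-f$, we have
$$
[\operatorname{Op}f,D_v]=D_v\operatorname{Op}(\Delta_vf),\qquad
\mathcal L_0(\operatorname{Op}f)=\operatorname{Op}\big((Ax)^{\rm T}\nabla f+\operatorname{Tr}(\Sigma_0f'')\big). \tag{10}
$$
Here $\Sigma_0$ is a constant matrix, and the second identity follows from (4) by Fourier expansion. Also, the product of $\operatorname{Op}f$ with a linear form $\ell(X)$, in either order, equals $\operatorname{Op}(\ell f+\gamma^{\rm T}\nabla f)$ for a constant vector $\gamma$ depending on $\ell$ and the order.

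Let $\mu_0$ and $\mu$ be the images of $|\Psi|dw$ and $|\Upsilon|dw$ under $w\mapsto v=-2\Theta S^{\rm T}w$. By (8), the measure $\nu=\mu_0+\langle v\rangle\mu$ has mass at most $C$.

**Lemma 2.** Suppose $f$ is a real Schwartz function, and let
$$
\mathcal B_f(x,v)=\Big(1+\frac{|x|}{\langle v\rangle}\Big)|\Delta_vf(x)|+|\nabla f(x)|+|\nabla f(x+v)| .
$$
Then, for every self-adjoint trace class $\tau$,
$$
|\operatorname{Tr}(\tau\mathcal L_1(\operatorname{Op}f))|\leqslant C\iint\mathcal B_f(x,v)\,|\tau(x,x+v)|\,dx\,\nu(dv), \tag{11}
$$
$$
|\operatorname{Tr}(\tau\mathcal L_2(\operatorname{Op}f))|\leqslant C\iiint|\Delta_vf(x)|\,|\tau(x,x+v+v')|\,dx\,\mu(dv)\mu(dv'). \tag{12}
$$
Furthermore, the semigroup is conservative for every $\epsilon$, and every state $\sigma$ satisfies
$$
\operatorname{Tr}(\sigma_\lambda\mathcal L(\operatorname{Op}f))=\lambda\operatorname{Tr}((\sigma_\lambda-\sigma)\operatorname{Op}f). \tag{13}
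$$
□

*Proof.* Expand the $K_k$ in (3) as integrals of $D_v$, and move $D_v$ to the left using (10) and $\ell(X)D_v=D_v(\ell(X)+\ell(v))$. Each term of $\mathcal L_1(\operatorname{Op}f)$ becomes an integral of operators $D_v\operatorname{Op}f_v$.

For the Hamiltonian term, the measure is $\mu_0$ and $|f_v|\leqslant|\Delta_vf|$. For the other terms, the measure is $\mu$ and
$$
|f_v(x)|\leqslant C\big((|x|+|v|)|\Delta_vf(x)|+|\nabla f(x)|+|\nabla f(x+v)|\big).
$$
Since $D_ve_x$ equals $e_{x+v}$ up to a phase, (11) follows. Similarly, $K_k^\dagger[\operatorname{Op}f,K_k]$ is an integral of $D_{v'}D_v\operatorname{Op}(\Delta_vf)$. The other term of $\mathcal L_2$ is its adjoint, which gives (12).

The function $\mathcal B_f$ is bounded, so $\mathcal L(\operatorname{Op}f)$ is bounded. So is $L_k^\dagger(\operatorname{Op}f)L_k$, and Lemma 1(a) gives (13).

Now apply (13) to $f_r=f(\cdot/r)$, where $f\in C_c^\infty$ equals one near the origin. The functions $\mathcal B_{f_r}$ are bounded uniformly in $r\geqslant1$, because $|\Delta_vf_r(x)|\leqslant C|v|/|x|$ when $|x|>2\langle v\rangle$. They tend to zero pointwise as $r\to\infty$. The same two properties hold for the symbol of $\mathcal L_0(\operatorname{Op}f_r)$. Dominated convergence gives $\operatorname{Tr}\sigma_\lambda=1$ for every $\sigma$, which is conservativity. ∎

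The next lemma compares the inward flux of the nominal drift through a sphere with the flux caused by the perturbation.

**Lemma 3.** Suppose $0<s<1$. Then there are $\epsilon_s,C_s>0$ with the following property. If $|\epsilon|\leqslant\epsilon_s$, and $\rho$ is an invariant state or an Abel mean of the vacuum with $\lambda\leqslant1$, then
$$
\mathsf m(r):=\int_{r\leqslant|x|\leqslant r+1}Q(x)\,dx\leqslant C_s(1+r)^{-1-s},\qquad r\geqslant0. \tag{14}
$$
□

*Proof.* Fix $N\geqslant1$, and put $b(r)=\min(1+r,N)^{1+s}$ and $Z=\sup_rb(r)\mathsf m(r)<\infty$. We will bound $Z$ independently of $N$. Note that
$$
b(t)\leqslant b(r)\leqslant\Big(\frac{1+r}{1+t}\Big)^{1+s}b(t)\quad(t\leqslant r),\qquad
\int_{t\leqslant|x|\leqslant t+l}Q\leqslant\frac{Z(1+l)}{b(t)}. \tag{15}
$$

Let $\eta$ be smooth and nonincreasing, equal to one on $(-\infty,-1]$ and to zero on $[2,\infty)$, with $\eta'<0$ on $[0,1]$. For $r\geqslant16$, take $f(x)=\eta(|x|-r)$. Then
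$$
(Ax)^{\rm T}\nabla f\geqslant a|x|\,|\eta'(|x|-r)|,
$$
and $f''$ is bounded and supported in $r-1\leqslant|x|\leqslant r+2$. The right-hand side of (13) is zero for an invariant state and at most $C/r$ for the vacuum. Hence
$$
c\,r\,\mathsf m(r)\leqslant\frac Cr+\frac{CZ}{b(r)}+|\epsilon|\,|\operatorname{Tr}(\rho\mathcal L_1(\operatorname{Op}f))|+\epsilon^2|\operatorname{Tr}(\rho\mathcal L_2(\operatorname{Op}f))|. \tag{16}
$$

We claim that, uniformly in $v$,
$$
\int\mathcal B_f(x,v)\sqrt{Q(x)Q(x+v)}\,dx\leqslant\frac{CZr}{b(r)}. \tag{17}
$$
The integrand vanishes unless the smaller of $|x|,|x+v|$ is at most $r+2$ and the larger is at least $r-1$.

Suppose $|v|\leqslant r/8$. Both points then have norms within $2+|v|$ of $r$. By (15), this shell has mass at most $CZ\langle v\rangle/b(r)$. Since $\mathcal B_f\leqslant Cr/\langle v\rangle$ there, (17) follows from the Cauchy-Schwarz inequality.

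Suppose $|v|>r/8$, so that $\mathcal B_f\leqslant C$. By symmetry between the two points, it suffices to integrate $\sqrt{Q(x)Q(x+v)}$ over $|x|\leqslant\min(r+2,|x+v|)$. Split this region into pieces $2^j\leqslant\langle x\rangle<2^{j+1}$ with $2^j\leqslant r+3$. By (15), the $j$th piece has mass at most $CZ2^j(r/2^j)^{1+s}/b(r)$.

The translate of this piece by $v$ lies in a shell of width at most $2^{j+2}$ and inner radius at least $|v|/2>r/16$. Its mass is therefore at most $CZ2^j/b(r)$. By the Cauchy-Schwarz inequality, the integral is at most
$$
\frac{CZr}{b(r)}\sum_{2^j\leqslant r+3}(2^j/r)^{(1-s)/2}.
$$
The sum is bounded because $s<1$. This proves (17), and so bounds the $\mathcal L_1$ term in (16) through (9) and (11).

In (12), the pairs with $\max(|v|,|v'|)>r/8$ have measure at most $C/r\leqslant Cr/b(r)$, and their inner integrals are at most one. For the other pairs, $x$ and $x+v+v'$ have norms in $[r/2,2r]$, so they contribute at most $CZr/b(r)$.

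For $|\epsilon|\leqslant1$, (16) now gives
$$
b(r)\mathsf m(r)\leqslant C+C(r^{-1}+|\epsilon|)Z,\qquad r\geqslant16 .
$$
Choose $r_0\geqslant16$ and $\epsilon_s\leqslant1$ with $C(r_0^{-1}+\epsilon_s)\leqslant\frac12$. For $r\leqslant r_0$ we have $b(r)\mathsf m(r)\leqslant(1+r_0)^2$. Thus $Z\leqslant2C+2(1+r_0)^2$, and (14) follows as $N\to\infty$. ∎

## 4. Invariant states under the first moment condition

**Theorem 1.** Suppose the nominal OQHO is stable and (8) holds. Then an invariant state exists whenever $|\epsilon|\varkappa\leqslant\epsilon_0$, where $\epsilon_0>0$ depends only on the nominal OQHO and $S$. For any choice of invariant states $\rho_\epsilon$, with QCFs $\Phi_\epsilon$, we have $\|\rho_\epsilon-\rho_*\|_1\to0$ as $\epsilon\to0$, and
$$
\lim_{\epsilon\to0}\int\phi(u)\,\frac{\Phi_\epsilon(u)-\Phi_*(u)}{\epsilon}\,du=\int\phi(u)\widetilde\Phi_*(u)\,du,\qquad\phi\in C_c^\infty(\mathbb R^n). \tag{18}
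$$
□

*Proof.* The operator $\operatorname{Op}\mathbf 1_{\{|x|\leqslant r\}}$ is compact and lies between $0$ and $I$. By Lemma 3 with $s=\frac12$, its expectation in the Abel means of the vacuum is at least $1-Cr^{-1/2}$. Their weak-* limit points therefore have trace one, and are invariant states by Lemma 1(b).

For (18), we may assume by linearity that $\phi(-u)=\overline{\phi(u)}$. Put
$$
\zeta_t=\int\phi(u)e^{-u^{\rm T}\Sigma(t)u/2}\,\mathcal W_{e^{tA^{\rm T}}u}\,du .
$$
Then $\dot\zeta_t=\mathcal L_0(\zeta_t)$ by (4), and $\operatorname{Tr}(\rho\zeta_t)\to\operatorname{Tr}(\rho_*\zeta_0)$ as $t\to\infty$ for every state $\rho$. Moreover, $\zeta_t=\operatorname{Op}(g_t(e^{tA}\cdot))$, where the functions
$$
g_t(x)=\int\phi(u)\exp\Big(iu^{\rm T}x-\tfrac12u^{\rm T}\Sigma(t)u+\tfrac14u^{\rm T}e^{tA}e^{tA^{\rm T}}u\Big)du
$$
form a bounded family of real Schwartz functions. Let $f_T(x)=\int_0^Tg_t(e^{tA}x)dt$. Applying (13) to $\sigma=\rho_\epsilon$ gives
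$$
\operatorname{Tr}(\rho_\epsilon(\zeta_0-\zeta_T))=\operatorname{Tr}\big(\rho_\epsilon(\epsilon\mathcal L_1+\epsilon^2\mathcal L_2)(\operatorname{Op}f_T)\big). \tag{19}
$$

Choose $a'\geqslant a$ with $e^{-a't}|x|\leqslant|e^{tA}x|\leqslant e^{-at}|x|$, and put $\kappa=a/(2a')$. Uniformly in $T$,
$$
|\nabla f_T(x)|\leqslant C\int_0^\infty e^{-at}\langle e^{tA}x\rangle^{-\kappa}dt\leqslant C\langle x\rangle^{-\kappa},
$$
$$
|\Delta_vf_T(x)|\leqslant C\int_0^\infty\min(1,e^{-at}|v|)\,dt\leqslant C\ln(2+|v|).
$$
The second bound and (12) give $|\operatorname{Tr}(\rho_\epsilon\mathcal L_2(\operatorname{Op}f_T))|\leqslant C$. We also obtain
$$
\mathcal B_{f_T}(x,v)\leqslant C(\langle x\rangle\langle x+v\rangle)^{(1-\kappa)/2}. \tag{20}
$$
For $|x|>2|v|$, this follows from the first bound. For $|x|\leqslant2|v|$, it follows from both bounds and $\langle v\rangle\leqslant\langle x\rangle\langle x+v\rangle$.

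By Lemma 3 with $s=1-\kappa/4$, the Husimi densities of $\rho_\epsilon$ have uniformly bounded moments of order $s'=1-\kappa/2$ for small $\epsilon$. For $\tau=\rho_\epsilon-\rho_*$, (9) then gives, uniformly in $v$,
$$
\int(\langle x\rangle\langle x+v\rangle)^{s'/2}|\tau(x,x+v)|\,dx\leqslant C,\qquad\int|\tau(x,x+v)|\,dx\leqslant\|\tau\|_1 .
$$
The second inequality uses the positive and negative parts of $\tau$. By (11), (20) and Hölder's inequality,
$$
|\operatorname{Tr}(\tau\mathcal L_1(\operatorname{Op}f_T))|\leqslant C\|\tau\|_1^\alpha,\qquad\alpha=1-(1-\kappa)/s'>0 .
$$
Finally, $\operatorname{Tr}(\rho_*\mathcal L_1(\operatorname{Op}f_T))\to\int\phi\widetilde\Phi_*$ as $T\to\infty$, by (5). Thus (19) yields
$$
\Big|\int\phi\,(\Phi_\epsilon-\Phi_*-\epsilon\widetilde\Phi_*)\,du\Big|\leqslant C_\phi\big(|\epsilon|\,\|\rho_\epsilon-\rho_*\|_1^\alpha+\epsilon^2\big). \tag{21}
$$
The operators $\zeta_0$ span a dense subspace of the compact operators, so (21) implies $\rho_\epsilon\to\rho_*$ in the weak-* topology. When states converge in this topology to a state, they converge in trace norm. Substituting this into (21) proves (18). ∎

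## 5. Loss of invariant states in a two-mode oscillator

Let $X=(q,y,p,z)^{\rm T}$, with $[q,p]=[y,z]=i$, and write $\xi\circ\eta=\frac12(\xi\eta+\eta\xi)$. For real $g\in H^1(\mathbb R)$, consider the system with $m=8$ fields given by
$$
\begin{gathered}
h_0=\tfrac12p^2+\tfrac92q^2+2qy+5qz+2\,y\circ z,\\
L_1=g(q)-q+iy,\qquad L_2=y+iz,\qquad L_3=q,\qquad L_4=y .
\end{gathered}\tag{22}
$$
Such a $g$ has the form $g(q)=\int\Upsilon_1(w)e^{iwq}dw$ with $\Upsilon_1\in L^1$. Hence (22) is an instance of (1), with $\Psi=0$, $S=[1\ 0\ 0\ 0]$, and $\epsilon$ absorbed into $g$. Since $q$ commutes with the coupling operators, $M\Theta S^{\rm T}=0$ and (2) holds.

The nominal dynamics matrix satisfies
$$
A=\begin{bmatrix}0&0&1&0\\5&1&0&0\\-9&-1&0&-5\\-3&0&0&-3\end{bmatrix},\qquad
\det(\lambda I-A)=(\lambda+1)(\lambda^3+\lambda^2+5\lambda+3).
$$
It is Hurwitz by the Routh-Hurwitz criterion.

For self-adjoint $a,b$, the coupling operator $a+ib$ contributes
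$$
b\circ i[a,\xi]-a\circ i[b,\xi]-\tfrac12[a,[a,\xi]]-\tfrac12[b,[b,\xi]]
$$
to $\mathcal L(\xi)$. Also, $[a\circ b,\xi]=a\circ[b,\xi]+b\circ[a,\xi]$. Put $U=q+g(q)$, $\partial_y\xi=i[z,\xi]$ and $\partial_z\xi=-i[y,\xi]$. Then, as forms on $\mathcal S$,
$$
\begin{aligned}
\mathcal L(\xi)={}&\tfrac i2[p^2,\xi]+y\circ i[U,\xi]\\
&+\tfrac{9i}2[q^2,\xi]+5z\circ i[q,\xi]-\tfrac12[q,[q,\xi]]-\tfrac12[U-2q,[U-2q,\xi]]\\
&+(y+5q)\circ\partial_y\xi+\tfrac12\partial_y^2\xi\\
&+(U-4q-3z)\circ\partial_z\xi+\tfrac32\partial_z^2\xi .
\end{aligned}\tag{23}
$$
The first line describes a particle in the potential $yU(q)$. The third suggests that $y$ grows like $e^t$ as long as $q$ stays in a well of $U$. Three lemmas prepare the proof that this happens.

**Lemma 4.** Suppose $g\in H^1(\mathbb R)$ is real. Then the semigroup of (22) is conservative. □

*Proof.* We use the Lyapunov method of [12]. Let $N=X^{\rm T}X$ and $N_g=N+2yg(q)+2\|g\|_\infty^2$. The operator $N_g$ is self-adjoint on $D(N)$, and $N_g\geqslant N/2$.

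For $g\in C_c^\infty$, the terms $y(pg'+g'p)$ produced by the first line of (23) cancel, and
$$
\mathcal L(N_g)=\mathcal L_0(N)+2(y+5q+z)g+(g')^2-2g' .
$$
Here $\mathcal L_0(N)$ is a quadratic polynomial in $X$. The one-dimensional Sobolev inequality gives
$$
\|g'\psi\|^2\leqslant\|g'\|_2^2\,\|\psi\|\,\|p\psi\|. \tag{24}
$$
Hence, with $c$ depending only on a bound for $\|g\|_{H^1}$,
$$
2\operatorname{Re}\langle N_g\psi,G\psi\rangle+\sum_k\|N_g^{1/2}L_k\psi\|^2\leqslant c\langle\psi,N_g\psi\rangle. \tag{25}
$$
The operator $G$ contains no derivatives of $g$. By (24), both sides are continuous in $g\in H^1$ and $\psi\in D(N)$, so (25) holds for all such $g,\psi$.

For $\delta>0$, put $T=I+\delta N_g$ and $\xi=T^{-1}$. Since $\xi$ maps $\mathcal H$ boundedly into $D(N)$, the forms $\mathcal L(\xi)$ and $L_k^\dagger\xi L_k$ are bounded. For $\phi\in\mathcal S$ and $\psi=\xi\phi$, the identity $G+G^\dagger=-\sum_kL_k^\dagger L_k$ gives
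$$
\langle\phi,\mathcal L(\xi)\phi\rangle+2\operatorname{Re}\langle T\psi,G\psi\rangle+\sum_k\|T^{1/2}L_k\psi\|^2=\sum_k\|T^{-1/2}L_k\phi-T^{1/2}L_k\psi\|^2 .
$$
Together with (25), this implies $\mathcal L(\xi)\geqslant-c\delta N_g\xi^2\geqslant-c(I-\xi)$. By (7), $\xi\leqslant\mathcal R_1(I)+c\mathcal R_1(I-\xi)$. Letting $\delta\to0$ gives $I\leqslant\mathcal R_1(I)$, which is conservativity. ∎

**Lemma 5.** Suppose $\rho$ is an invariant state of (22). Then $\ker\rho=\{0\}$. □

*Proof.* Let $\Pi$ be the projection onto $\mathcal V=(\ker\rho)^\perp$. Invariance gives $\operatorname{Tr}(\rho\mathcal R_1(I-\Pi))=0$. All terms of (6) are positive, so $\mathcal P_1(I-\Pi)$ and $\mathcal Q_1\mathcal P_1(I-\Pi)$ vanish on $\mathcal V$. As in [14], continuity of their integrands implies
$$
e^{tG}\mathcal V\subset\mathcal V,\qquad L_k(\mathcal V\cap D(G))\subset\mathcal V .
$$

Let $\ell$ be a real linear combination of $q,y,z$. It lies in the complex span of $L_2,L_3,L_4$ and has $G$-bound zero. Applying (P) in both $\mathcal H$ and $\mathcal V$ shows that, for $t>0$, the operator $tG+i\ell$ generates a contraction semigroup preserving $\mathcal V$. As $t\to0$, these generators converge to $i\ell$ on its core $\mathcal S$. By the Trotter-Kato theorem [18, Section 3.4], the semigroups converge strongly. Hence $e^{i\ell}\mathcal V\subset\mathcal V$.

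Consequently, the operators
$$
e^{\mp iq/t}\,(tG)\,e^{\pm iq/t}+\frac i{2t}
$$
also generate contraction semigroups preserving $\mathcal V$. On $\mathcal S$, they equal $tG\mp ip$. Letting $t\to0$ shows that $e^{isp}\mathcal V\subset\mathcal V$ for all real $s$. All Weyl operators thus preserve $\mathcal V$, so $\mathcal V=\mathcal H$. ∎

Now suppose that $U$ is not monotone. Since $U$ is continuous and tends to $+\infty$ at $+\infty$, there is an interval $\mathcal I=[q_-,q_+]$ with $\min_{\mathcal I}U<\min(U(q_-),U(q_+))$. Let $V=U-\min_{\mathcal I}U+1$ on $\mathcal I$, extended continuously by constants outside. Then $\min V=1$ and $V'\in L^2$. Fix:

- a number $b$ with $1<b<\min(V(q_-),V(q_+))$;
- a function $\beta\in C_c^\infty((q_-,q_+))$ with $0\leqslant\beta\leqslant1$ and $\beta=1$ near the compact set $\{V\leqslant b\}$;
- a real $k\in C_c^\infty((1/b,1))$ with $\int k^2=1$, and $\varphi\in C_c^\infty(\mathbb R)$ with $\varphi(r)=\int_0^rk^2$ on $[-1,2]$.

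Treating $y\geqslant1$ as a parameter, define operators on $L^2(\mathbb R,dq)$ by
$$
E_y=\frac{p^2}{2y}+V(q),\qquad Z_y=E_y^{-1},\qquad\Xi_y=\varphi(Z_y).
$$
Thus $0\leqslant\Xi_y\leqslant I$ is a smooth cutoff to the low energy states of the well.

**Lemma 6.** For $y\geqslant1$ and $j=1,2$,
$$
\|[q,\beta\Xi_y\beta]\|\leqslant Cy^{-1/2},\qquad\|[U,\beta\Xi_y\beta]\|\leqslant Cy^{-1/4}, \tag{26}
$$
$$
\|\partial_y^j\Xi_y\|\leqslant Cy^{-j},\qquad y\,\partial_y\Xi_y\geqslant-Cy^{-1/4}, \tag{27}
$$
$$
\|(1-\beta)\Xi_y\|+\|[p^2,\beta]\Xi_y\|\leqslant Cy^{-1}. \tag{28}
$$
□

*Proof.* Write $\varphi(Z_y)=\int\hat\varphi(s)e^{isZ_y}ds$. For a bounded operator $T$, Duhamel's formula gives $\|[T,e^{isZ_y}]\|\leqslant|s|\,\|[T,Z_y]\|$. Hence $\|[T,\varphi(Z_y)]\|\leqslant C\|[T,Z_y]\|$, and likewise for $k(Z_y)$.

We have $\|Z_y\|\leqslant1$ and $\|pZ_y\|\leqslant\sqrt{2y}$. For a bounded real function $v(q)$ with $v'\in L^2$,
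$$
[v,Z_y]=-\frac i{2y}Z_y(pv'+v'p)Z_y,\qquad\|[v,Z_y]\|\leqslant Cy^{-1/2}\|v'Z_y\| .
$$
This is $O(y^{-1/2})$ if $v'$ is bounded, and $O(y^{-1/4})$ in general by (24). For (26), take first a bounded smooth $v$ with $v=q$ on $\mathcal I$ and $v'$ compactly supported, and then $v=V$.

Next,
$$
\Lambda:=y\,\partial_yZ_y=Z_y\frac{p^2}{2y}Z_y=Z_y-Z_yVZ_y .
$$
Thus $\Lambda\geqslant0$ and $\|[\Lambda,Z_y]\|=O(y^{-1/4})$. The operators $(y\partial_y)^jZ_y$ are polynomials in $Z_y$ and $V$, which gives the first bound in (27). Duhamel's formula also yields
$$
y\,\partial_y\Xi_y=\int is\,\hat\varphi(s)\int_0^1e^{i\tau sZ_y}\Lambda e^{i(1-\tau)sZ_y}\,d\tau\,ds=\varphi'(Z_y)\Lambda+O(y^{-1/4}).
$$
Since $\varphi'(Z_y)=k(Z_y)^2$, this equals $k(Z_y)\Lambda k(Z_y)+O(y^{-1/4})$. The second bound in (27) follows.

For (28), put $\hbar=y^{-1/2}$, and let $\Pi$ be the spectral projection of $E_y$ for $[1,b]$, so that $\Xi_y=\Pi\Xi_y$. Consider the smooth functions $\vartheta(q)$ whose derivative has compact support and whose support is disjoint from $\{V\leqslant b\}$. This class is closed under differentiation. We claim that, for each such $\vartheta$ and all $j\geqslant0$,
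$$
\|\vartheta\Pi\|+\|\hbar p\vartheta\Pi\|=O(\hbar^j). \tag{29}
$$

For $j=0$, this follows from $\|\hbar p\Pi\|\leqslant\sqrt{2b}$. Assume it for some $j$. Choose $b'>b$ with $V\geqslant b'$ on the support of $\vartheta$, and set $E^+=\frac12\hbar^2p^2+\max(V,b')$. Then
$$
E^+\vartheta\Pi=\vartheta\Pi E_y\Pi-i\hbar^2p\vartheta'\Pi+\tfrac12\hbar^2\vartheta''\Pi .
$$
It follows that
$$
b'\|\vartheta\Pi\|\leqslant\|E^+\vartheta\Pi\|\leqslant b\|\vartheta\Pi\|+O(\hbar^{j+1}).
$$
Both norms are therefore $O(\hbar^{j+1})$. Since $\|\hbar p\vartheta\Pi\|^2\leqslant2\|\vartheta\Pi\|\,\|E^+\vartheta\Pi\|$, the induction is complete. Applying (29) to $1-\beta$, $\beta'$ and $\beta''$, with $[p^2,\beta]=-2ip\beta'+\beta''$, proves (28). ∎

**Theorem 2.** Suppose $g\in H^1(\mathbb R)$ is real and $q\mapsto q+g(q)$ is not monotone. Then the system (22) is conservative and has no invariant state. Moreover, $\operatorname{Tr}(\sigma_\lambda\xi)\to0$ as $\lambda\to0$ for every state $\sigma$ and every compact $\xi$. □

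*Proof.* Conservativity is Lemma 4. Fix $\phi\in C_c^\infty((1,4))$ with $0\leqslant\phi\leqslant1$ and $\phi=1$ on $[2,3]$. For $t\geqslant0$, put
$$
\delta=e^{-t/4},\qquad\hat z=\delta z,\qquad\chi=e^{-\hat z^2/2},\qquad F=\phi(e^{-t}y)\,\beta\,\Xi_y\,\beta,\qquad\xi_t=\chi F\chi .
$$
Here $F$ acts on $\mathcal H=L^2(dy;L^2(dq))$ as multiplication by an operator-valued function of $y$. On its support, $y$ is of order $\delta^{-4}$. We have $0\leqslant\xi_t\leqslant I$, and $\xi_t\to0$ strongly as $t\to\infty$.

*Step 1: the form $\mathcal L(\xi_t)$ is bounded, and*
$$
\dot\xi_t+\mathcal L(\xi_t)\geqslant-Ce^{-t/4}. \tag{30}
$$
We take the four lines of (23) in turn, with all errors measured in operator norm. The operator $\chi$ commutes with $q,p,z$, and satisfies $[y,\chi]=O(\delta)$ and $z\chi=O(\delta^{-1})$. Because of the factors $\beta$, the multipliers $q$ and $U$ act on $\xi_t$ as bounded functions.

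*First line.* Commuting $y$ through $\chi$ gives $\chi\,i[\frac12p^2+yV,F]\,\chi+O(\delta)$, since $U-V$ is constant on $\mathcal I$. The operator $\frac12p^2+yV=yE_y$ commutes with $\Xi_y$. Therefore,
$$
[\tfrac12p^2+yV,\beta\Xi_y\beta]=\tfrac12\big([p^2,\beta]\Xi_y\beta+\beta\Xi_y[p^2,\beta]\big),
$$
which is $O(y^{-1})$ by (28). The line is $O(\delta)$.

*Second line.* By (26), $[q,F]=O(\delta^2)$ and $[U,F]=O(\delta)$. The factor $z$ stands next to $\chi$ and costs $O(\delta^{-1})$. This line is also $O(\delta)$.

*Third line.* By (27), $\partial_y^j\xi_t=\chi(\partial_y^jF)\chi=O(\delta^{4j})$. The line thus equals $\chi(y\partial_yF)\chi+O(\delta)$. We add the part $\chi\dot F\chi$ of $\dot\xi_t$. Since $(\partial_t+y\partial_y)\phi(e^{-t}y)=0$, (27) gives
$$
\dot F+y\,\partial_yF=\phi(e^{-t}y)\,\beta\,(y\,\partial_y\Xi_y)\,\beta\geqslant-C\delta .
$$

*Fourth line.* Since $F$ commutes with $y$, we have $\partial_z\xi_t=-2\delta\,\hat z\circ\xi_t=O(\delta)$ and $\partial_z^2\xi_t=O(\delta^2)$. The line thus equals $6\,\hat z\circ(\hat z\circ\xi_t)+O(\delta)$. The remaining part of $\dot\xi_t$ comes from $\dot\chi=\frac14\hat z^2\chi$ and equals $\frac12\hat z^2\circ\xi_t$. Using $[\hat z,[\hat z,\xi_t]]=-\delta^2\partial_y^2\xi_t$, we obtain
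$$
6\,\hat z\circ(\hat z\circ\xi_t)+\tfrac12\hat z^2\circ\xi_t=\tfrac{13}2\,\hat z\,\xi_t\,\hat z-\tfrac74\delta^2\partial_y^2\xi_t\geqslant-C\delta .
$$
All the terms above are bounded operators, and their sum gives (30).

*Step 2: $\|\xi_t\|\to1$.* The bottom of the spectrum of $E_y$ tends to $\min V=1$ as $y\to\infty$, and $\varphi=1$ near $1$. Put $y_t=\frac52e^t$. For large $t$, there is thus a unit vector $\psi_t(q)$ with $\Xi_{y_t}\psi_t=\psi_t$.

Fix $\eta\in C_c^\infty(\mathbb R)$ with $\|\eta\|_2=1$, and let $\Omega_t(q,y)=\psi_t(q)\eta(y-y_t)$. The norm $\|z\Omega_t\|$ is constant, so $\|\chi\Omega_t-\Omega_t\|\to0$. By (27) and (28), $\|F\Omega_t-\Omega_t\|\to0$. Hence $\langle\Omega_t,\xi_t\Omega_t\rangle\to1$.

*Step 3: nonexistence.* The map $t\mapsto\xi_t$ is continuously differentiable in norm. By Lemma 1(a), Lemma 4 and (30),
$$
\mathcal T_{t-t_0}(\xi_t)\geqslant\xi_{t_0}-4Ce^{-t_0/4},\qquad t\geqslant t_0 .
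$$
Fix $t_0$ with $\|\xi_{t_0}\|>\frac34$ and $4Ce^{-t_0/4}<\frac14$.

Suppose $\rho$ is an invariant state. By Lemma 5, its eigenvectors with positive eigenvalues form a basis. Some finite linear combination $\psi$ of them has unit norm and satisfies $\langle\psi,\xi_{t_0}\psi\rangle>\frac34$. Also, $|\psi\rangle\langle\psi|\leqslant c\rho$ for some finite $c$. Therefore,
$$
\tfrac12\leqslant\langle\psi,\mathcal T_{t-t_0}(\xi_t)\psi\rangle\leqslant c\operatorname{Tr}(\rho\,\mathcal T_{t-t_0}(\xi_t))=c\operatorname{Tr}(\rho\xi_t).
$$
The right-hand side tends to zero as $t\to\infty$, a contradiction. The last assertion of the theorem now follows from Lemma 1(b). ∎

### Example 1

Let
$$
g(q)=e^{-q^2}(q^2-1)\ln|q^2-1|,\qquad g(\pm1)=0 .
$$
This function belongs to $H^1(\mathbb R)$ and is Hölder continuous with every exponent below one. Its difference quotients tend to $-\infty$ at $q=1$ and to $+\infty$ at $q=-1$. Thus $q+\epsilon g(q)$ is not monotone for any $\epsilon\ne0$.

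With the variation $\epsilon g$, the system (22) therefore has an invariant state only at $\epsilon=0$. Nevertheless, it meets the hypotheses of [2, Theorems 2 and 3], and the formal corrections of the QCF, the mean vector and the second moments are all finite. ▲

## 6. Sharp thresholds for the strength functions

Let $\omega:[0,\infty)\to[1,\infty)$ be nondecreasing. We call an admissible pair $(\Psi,\Upsilon)$ *$\omega$-integrable* if $\int\omega(|w|)|\Upsilon(w)|dw<\infty$.

**Theorem 3.** The following conditions are equivalent.

(a) $\liminf_{r\to\infty}\omega(r)/r>0$.

(b) For every stable OQHO and every $\omega$-integrable pair, invariant states exist for all sufficiently small $\epsilon$ and satisfy (18).

(c) For every stable OQHO and every $\omega$-integrable pair, an invariant state exists for at least one $\epsilon\neq0$.

If (a) fails, then (c) fails for the oscillator (22), with $\Psi=0$ and conservative dynamics. □

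*Proof.* Condition (a) gives $\omega(r)\geqslant c(1+r)$, so it implies (b) by Theorem 1. Clearly, (b) implies (c).

Suppose (a) fails. Choose $r_j$ with $\omega(r_j)\leqslant2^{-j}r_j$, which forces $r_j\geqslant2^j$. Let $\eta$ be a real Schwartz function with $\eta(0)=1$ and Fourier transform supported in $[-\frac12,\frac12]$. Put
$$
g_0(q)=\sum_{j\geqslant1}q\,\eta(r_jq)^2,\qquad g(q)=g_0(q)-g_0(q-1).
$$
The $j$th summand has $H^1$-norm $O(r_j^{-1/2})$. Its Fourier transform is supported in $[-r_j,r_j]$ and has $L^1$-norm $C/r_j$. Hence $g\in H^1(\mathbb R)$, and its strength function satisfies
$$
\int\omega(|w|)|\Upsilon_1(w)|\,dw\leqslant2C\sum_j\frac{\omega(r_j)}{r_j}<\infty .
$$
The function $g_0$ is continuously differentiable away from the origin. By Fatou's lemma, $g_0(q)/q\to+\infty$ as $q\to0$. The difference quotients of $g$ thus tend to $+\infty$ at $0$ and to $-\infty$ at $1$. Theorem 2 applies to $\epsilon g$ for every $\epsilon\ne0$, so (c) fails. ∎

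The obstruction also has a quantitative form for smooth variations. The sensitivity bounds of [2, Section 7] use the norms
$$
|\!|\!|\Upsilon|\!|\!|_\theta=\Big(\int|\Upsilon(w)|^2e^{\theta|w|^2}dw\Big)^{1/2},\qquad\theta>0 .
$$
Take the nominal oscillator of (22), with $S=[1\ 0\ 0\ 0]$, $\Psi=0$ and $\epsilon=1$. Let $\varrho(\theta)$ be the infimum of $|\!|\!|\Upsilon|\!|\!|_\theta$ over the coupling variations for which no invariant state exists.

**Theorem 4.** There is $c>0$ such that
$$
c\,\theta^{3/4}\leqslant\varrho(\theta)\leqslant2\sqrt2\,\pi^{-1/4}\,\theta^{3/4},\qquad0<\theta\leqslant1 .
$$
□

*Proof.* By the Cauchy-Schwarz inequality, the quantity (8) satisfies
$$
\varkappa\leqslant|\!|\!|\Upsilon|\!|\!|_\theta\Big(\int_{\mathbb R}(1+|w|)^2e^{-\theta w^2}dw\Big)^{1/2}\leqslant C\theta^{-3/4}|\!|\!|\Upsilon|\!|\!|_\theta .
$$
The lower bound follows from Theorem 1.

For the upper bound, take
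$$
g(q)=2\sqrt{2\theta}\,e^{-q^2/(4\theta)},\qquad\Upsilon_1(w)=\frac{4\theta}{\sqrt{2\pi}}\,e^{-\theta w^2}.
$$
Then $g'(\sqrt{2\theta})=-2/\sqrt e<-1$, so Theorem 2 applies. Direct integration gives $|\!|\!|\Upsilon|\!|\!|_\theta^2=8\pi^{-1/2}\theta^{3/2}$. ∎

A single Gaussian bump of arbitrarily small height can thus remove every invariant state. The first-order theory gives no warning of this. The corrections of the mean and second moments in [2, Theorem 3] are integrals of $\Upsilon$ against fixed Schwartz functions. They are therefore bounded by $C|\!|\!|\Upsilon|\!|\!|_\theta$ uniformly in $\theta$, and tend to zero along these bumps.

## 7. Conclusion

For the class of all stable open quantum harmonic oscillators, we have identified the exact radial integrability condition on a Weyl variation of the coupling under which invariant states persist. With a finite first moment, the formal correction of [2] is the distributional derivative of the QCFs of actual invariant states. For any nondecreasing weight that does not dominate a multiple of $|w|$, one fixed two-mode oscillator can lose all its invariant states at every nonzero perturbation strength.

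We have not addressed uniqueness of the perturbed invariant state, nor the threshold for each individual oscillator. The counterexample uses a variable that commutes with all the coupling operators. Oscillators without such a variable, which include the stable one-mode oscillators, may tolerate rougher variations.

## References

1. R. L. Hudson, K. R. Parthasarathy, Quantum Ito's formula and stochastic evolutions, *Commun. Math. Phys.* 93 (1984), 301–323.
2. I. G. Vladimirov, I. R. Petersen, M. R. James, Invariant states of linear quantum stochastic systems under Weyl perturbations of the Hamiltonian and coupling operators, arXiv:1711.03503.
3. I. G. Vladimirov, Evolution of quasi-characteristic functions in quantum stochastic systems with Weyl quantization of energy operators, arXiv:1512.08751.
4. A. Kh. Sichani, I. G. Vladimirov, I. R. Petersen, Robust mean square stability of open quantum stochastic systems with Hamiltonian perturbations in a Weyl quantization form, arXiv:1503.02122.
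5. A. Arnold, F. Fagnola, L. Neumann, Quantum Fokker-Planck models: the Lindblad and Wigner approaches, arXiv:0806.2984.
6. A. Arnold, I. M. Gamba, M. P. Gualdani, S. Mischler, C. Mouhot, C. Sparber, The Wigner-Fokker-Planck equation: stationary states and large-time behavior, arXiv:1010.2791.
7. P. Gondolf, T. Möbus, C. Rouzé, Energy preserving evolutions over bosonic systems, arXiv:2307.13801.
8. E.-J. Kuo, A. Motamedi, M. Hafezi, S. Mehraban, The computational complexity of bosonic Lindbladian fixed points, arXiv:2611.25519.
9. M. Hairer, How hot can a heat bath get?, *Commun. Math. Phys.* 292 (2009), 131–177.
10. J. Földes, N. E. Glatt-Holtz, D. P. Herzog, Sensitivity of steady states in a degenerately-damped stochastic Lorenz system, arXiv:2009.08429.
11. A. Isidori, *Nonlinear Control Systems*, 3rd ed., Springer, 1995.
12. A. M. Chebotarev, F. Fagnola, Sufficient conditions for conservativity of minimal quantum dynamical semigroups, *J. Funct. Anal.* 153 (1998), 382–404.
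13. F. Fagnola, R. Rebolledo, On the existence of stationary states for quantum dynamical semigroups, *J. Math. Phys.* 42 (2001), 1296–1308.
14. F. Fagnola, R. Rebolledo, Subharmonic projections for a quantum Markov semigroup, *J. Math. Phys.* 43 (2002), 1074–1082.
15. A. Duca, V. Nersesyan, Bilinear control and growth of Sobolev norms for the nonlinear Schrödinger equation, arXiv:2101.12103.
16. F. Fagnola, F. Girotti, Irreducibility and regularisation properties of Gaussian quantum Markov semigroups, arXiv:2609.01547.
17. J. Dereziński, C. Gérard, *Scattering Theory of Classical and Quantum N-Particle Systems*, Springer, 1997.
18. A. Pazy, *Semigroups of Linear Operators and Applications to Partial Differential Equations*, Springer, 1983.
19. L. Hörmander, Symplectic classification of quadratic forms, and general Mehler formulas, *Math. Z.* 219 (1995), 413–449.
20. G. B. Folland, *Harmonic Analysis in Phase Space*, Princeton University Press, 1989.
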